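# The Neural Tangent Kernel for Policy Gradient: Global Convergence Without Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient with a neural softmax policy and an entropy bonus is a basic algorithm of deep reinforcement learning. Whether it finds an optimal policy has remained open even for wide networks, since nothing was known to stop the logits from diverging. We prove that any positive entropy weight keeps a wide network in the lazy regime, and that the unmodified algorithm reaches the global optimum of the regularized problem. In every finite Markov decision process (MDP), from any initial state distribution, exact gradients give linear convergence. On general state and action spaces, we assume that the reward and the transition densities lie in the Hilbert space of the Neural Tangent Kernel (NTK). The rate is then $O(1/T)$ with exact gradients and $O(1/\sqrt T)$ with one trajectory per step, with no assumption on the spectrum of the kernel or of the Fisher matrix. The same argument gives linear convergence for realizable log-linear policies with arbitrary bounded features, provided the transition densities are bounded.

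## 1 Introduction

Policy gradient (Williams, 1992; Sutton et al., 1999) trains a policy by gradient ascent on its expected return. Typically the policy is the softmax of a neural network, and an entropy bonus is added to the reward (Williams and Peng, 1991). When every logit is a separate parameter and the initial distribution charges every state, the method converges to an optimal policy (Agarwal et al., 2021; Mei et al., 2020). The proofs use the fact that different states do not share parameters.

With shared parameters, an update that helps in one state can saturate the softmax at the wrong action in another. For wide networks, Wang et al. (2020) project onto a ball and obtain a rate of convergence to stationary points. Their rate for the value itself requires the natural gradient. For log-linear policies, Chen et al. (2026) prove global convergence when the features make the entropy term coercive, which never happens with finitely many actions. To our knowledge, global convergence of the plain algorithm for a wide network was unknown even in finite MDPs.

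Our starting point is an idea of Plenk et al. (2026) from supervised classification. They move the softmax from the network into the loss, and observe that targets of full support keep the logits finite, so that training stays lazy. Entropy regularization also supplies a target of full support, namely the Boltzmann policy of the current action values.

Two features of classification are lost in this transfer. The loss is nonconvex, and its sublevel sets contain nearly deterministic policies. Moreover, the target moves with the policy. We show that the speed of the target is at most a constant times the product of two quantities: the advantage norm, which pulls the logits toward the target, and the gradient norm, which is square integrable in time. This yields a coercive Lyapunov function.

We obtain the following results.

- In every finite MDP, a sufficiently wide network of any fixed depth stays lazy for all time and converges linearly to the optimum. The initial distribution may be a single state.
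- On general spaces, we prove rates for exact gradients and for single-trajectory REINFORCE whose constants do not depend on the number of states, actions or parameters.
- For log-linear policies in MDPs with bounded transition densities, we remove the feature conditions of Chen et al. (2026).
- We show that the conclusions fail at entropy weight $\tau=0$, and that the constants must be at least exponential in $1/\tau$.

## 2 Preliminaries

### 2.1 The policy loss in function-space

Let $\mathcal S$ and $\mathcal A$ be standard Borel state and action spaces, and put $\mathcal X=\mathcal S\times\mathcal A$. The MDP has transition kernel $P$, reward $|r|\le1$, initial distribution $\rho$ and discount $\gamma\in[0,1)$. Put $\Gamma=1/(1-\gamma)$ and $Pv(x)=\int v(s')P(ds'|x)$. Fix an entropy weight $\tau>0$ and a reference probability measure $\mu$ on $\mathcal A$.

Let $\mathcal F$ be the space of bounded measurable functions on $\mathcal X$, with the supremum norm. Logits $z\in\mathcal F$ define a policy $\pi_z$ and an averaging operator $\Pi_z$:

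$$
\ell_z=z-\log\int e^{z(\cdot,a)}\mu(da),\qquad \pi_z(da|s)=e^{\ell_z(s,a)}\mu(da),\qquad \Pi_zu(s)=\int u(s,a)\,\pi_z(da|s).
$$

The regularized value, action value and advantage are

$$
V_z=(I-\gamma\Pi_zP)^{-1}\Pi_z(r-\tau\ell_z),\qquad Q_z=r+\gamma PV_z,\qquad A_z=Q_z-\tau\ell_z-V_z .
$$

Note that $\Pi_zA_z=0$. For a trajectory $x_k=(s_k,a_k)$ of $\pi_z$ with $s_0\sim\rho$, the occupancy measure is $d_z=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(x_k)$.

The optimal value $V^*$ is the unique bounded solution of $V^*=\tau\log\int e^{(r+\gamma PV^*)/\tau}d\mu$. It satisfies $\|V^*\|_\infty\le\Gamma$ and $V^*=V_{z^*}\ge V_z$, where $z^*=(r+\gamma PV^*)/\tau$ (Geist et al., 2019; see Chen et al., 2026, for general spaces). We define the loss and the advantage norm by

$$
\mathcal C(z)=(1-\gamma)\,\mathbb E_\rho[V^*-V_z]\ge0,\qquad \mathcal E(z)=\|A_z\|_{L^2(d_z)} .
$$

For finite $\mathcal A$ and uniform $\mu$, the normalized suboptimality of $\pi_z$ in the unregularized MDP is at most $\mathcal C(z)+\tau\log|\mathcal A|$.

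### 2.2 Wide neural networks and their linearization

A model consists of logits $f_\theta\in\mathcal F$, for $\theta\in\mathbb R^p$, and a measurable Jacobian $J_\theta(x)\in\mathbb R^p$ such that

$$
f_{\theta'}(x)-f_\theta(x)=\int_0^1J_{\theta+u(\theta'-\theta)}(x)^\top(\theta'-\theta)\,du. \tag{1}
$$

Let $B_R$ be the closed ball of radius $R$ around the initialization $\theta_0$. Write

$$
\phi=J_{\theta_0},\qquad \hat\Theta(x,x')=\phi(x)^\top\phi(x'),\qquad f^{\rm lin}_\theta=f_{\theta_0}+\phi^\top(\theta-\theta_0).
$$

Fix $K\ge1$ and a measurable positive semidefinite kernel $\Theta$ on $\mathcal X$ with $\Theta(x,x)\le K^2$. Denote its reproducing kernel Hilbert space by $\mathcal H$. Let $\nu$ be a probability measure on $\mathcal X$, specified below.

**Definition 2.1.** For $\varepsilon\in(0,1]$, a model is *$(R,\varepsilon)$-linear* if $\|f_{\theta_0}\|_\infty\le K$, $\sup_x\|\phi(x)\|\le K$, and

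$$
\sup_{\theta\in B_R}\sup_x\|J_\theta(x)-\phi(x)\|\le\varepsilon,\qquad \|\hat\Theta-\Theta\|_{L^2(\nu\otimes\nu)}\le\varepsilon .
$$

This definition concerns only a neighborhood of the initialization and assumes nothing about training. It applies to two families of networks, whose inputs are encoded injectively in the unit ball of $\mathbb R^{n_0}$.

- *Deep smooth networks* are fully connected networks of fixed depth and width $n$ in NTK parametrization, with Gaussian weights and biases and a linear last layer. The activation is non-polynomial and $C^2$, with bounded first and second derivatives. The network either takes $(s,a)$ as input, or takes $s$ and has one output per action.
- *Shallow ReLU networks* are $f_\theta(x)=n^{-1/2}\sum_{j\le n}a_j\sigma(u_j^\top\tilde x)$, with $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$. Both layers are trained, starting from independent $u_j\sim\mathcal N(0,I)$ and uniform signs $a_j$.

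A network is *centered* if $f_\theta$ is replaced by $f_\theta-f_{\theta_0}$.

**Lemma 2.2.** Consider either family, with $\Theta$ its infinite-width NTK. Suppose that the network is centered or that $\mathcal X$ is finite. For every $\delta_0>0$ there is $K$ such that, for all $R,\varepsilon$ and all sufficiently large $n$, the network is $(R,\varepsilon)$-linear with probability at least $1-\delta_0$. For shallow ReLU networks one can take $\varepsilon=O(n^{-1/6})$.

Appendix A derives this from standard results.

### 2.3 Policy gradient

With $z=f_\theta$, the gradient of $\theta\mapsto\mathcal C(f_\theta)$ is $G(\theta)=-\mathbb E_{d_z}[A_zJ_\theta]$. For ReLU networks we take this as the definition, with $\sigma'(0)=0$. *Exact policy gradient* is the iteration

$$
\theta_{t+1}=\theta_t-\eta\,G(\theta_t).
$$

*REINFORCE*, in the form of Baxter and Bartlett (2001), draws one fresh trajectory of length $H\ge1$ from the current policy at each step. It replaces $G$ by

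$$
\hat G(\theta)=-(1-\gamma)\sum_{k=0}^{H-1}\gamma^k\,(r-\tau\ell_z)(x_k)\sum_{j=0}^k\big(J_\theta(x_j)-\Pi_zJ_\theta(s_j)\big). \tag{2}
$$

We write $\bar\varepsilon=\varepsilon+(H+1)\gamma^H$ for the combined linearization and truncation error.

## 3 Theoretical results for wide networks

### 3.1 Lazy training and global convergence

We work under either of two assumptions.

**Assumption 1 (Finite MDP).** The set $\mathcal X$ has $N<\infty$ elements, $\mu$ and $\nu$ are uniform, and the matrix $\Theta$ has smallest eigenvalue $\lambda_0>0$.

This places no condition on $P$ or $\rho$. For deep smooth networks, $\lambda_0>0$ holds automatically, since the NTK of a network with biases and non-polynomial activation is strictly positive definite (Carvalho et al., 2025).

**Assumption 2 (Kernel MDP).** We have $P(ds'|x)=\kappa(s'|x)\rho(ds')$ for a measurable density $\kappa$, and

$$
\|r\|_{\mathcal H}\le W,\qquad \|\kappa(s'|\cdot)\|_{\mathcal H}\le W\quad\text{for all }s'.
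$$

Moreover, $f_{\theta_0}=0$ and $\nu=\rho\otimes\mu$.

This is a kernel version of the linear MDPs of Jin et al. (2020), with an initial distribution that covers the transitions. For ReLU networks it follows from smoothness (Section 5.1).

The constants below depend only on the *data*: the MDP, $\tau$, $\Theta$ and $K$. Under Assumption 2 they depend only on $(W,K,\gamma,\tau)$.

**Theorem 3.1.** Let Assumption 1 or 2 hold. There are $R,c,C>0$ such that every $(R,\varepsilon)$-linear model with $\varepsilon\le c$ has the following properties.

(i) For exact policy gradient with $\eta\le c$, and for all $1\le t\le c/(\eta\varepsilon)$,

$$
\theta_t\in B_R\qquad\text{and}\qquad \mathcal C(f_{\theta_t})\le\frac{C}{\eta t}.
$$

(ii) Let $T\ge1$, $\delta\in(0,1)$ and $\bar\varepsilon\le T^{-1/2}$. Run REINFORCE with $\eta=c/\sqrt{T\log(3/\delta)}$. With probability at least $1-\delta$,

$$
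\theta_0,\dots,\theta_T\in B_R\qquad\text{and}\qquad \frac1T\sum_{t<T}\mathcal C(f_{\theta_t})\le C\sqrt{\frac{\log(3/\delta)}{T}}.
$$

By Lemma 2.2, any prescribed accuracy is therefore reached at sufficiently large width. Along the way, the empirical NTK changes entrywise by at most $(2K+1)\varepsilon$.

In finite MDPs the rates improve, and with exact gradients one width serves for all accuracies.

**Theorem 3.2.** Let Assumption 1 hold. There are $R,c,C>0$ such that every $(R,\varepsilon)$-linear model with $\varepsilon\le c$ has the following properties.

(i) For exact policy gradient with $\eta\le c$, and for all $t\ge0$,

$$
\theta_t\in B_R\qquad\text{and}\qquad\mathcal C(f_{\theta_t})\le Ce^{-c\eta t}.
$$

(ii) If $T\ge C$ and $\bar\varepsilon\le T^{-1/2}$, then REINFORCE with $\eta=\log T/(cT)$ satisfies

$$
\mathbb E\,\mathcal C(f_{\theta_T})\le \frac{C\log T}{T}.
$$

Appendices D and E contain the proofs.

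### 3.2 The moving target

We outline the mechanism for gradient flow on a linear model. Suppose that $Q_z/\tau=f_{\theta_0}+\phi^\top w(z)$. Let $y=\theta-\theta_0-w$ be the displacement from this target, and let $g$ be the gradient of the loss.

The policy gradient formula gives $\langle g,y\rangle=\mathcal E^2/\tau$. Since the derivative of a value function is an average of advantages, the target has speed $\|\dot w\|\le bK\mathcal E\|g\|$. Crucially, $b$ does not depend on the size of the logits. Hence

$$
\frac{d}{dt}\,\frac12\|y\|^2\le-\frac{\mathcal E^2}{\tau}+bK\|y\|\,\mathcal E\,\|g\|\le\frac{\tau b^2K^2}{4}\|y\|^2\|g\|^2 .
$$

The integral of $\|g\|^2$ is at most the initial loss, so $y$ stays bounded. The proofs use this in the form of the Lyapunov function $\log(1+\|y\|^2)+\lambda\mathcal C$, which tolerates finite steps, sampling noise and finite width.

The bound on $\dot w$ can fail when $\rho$ does not cover the states. For finite MDPs we repair it by cutting off the target at rarely visited pairs. Such pairs can be reached only through improbable actions, and the entropy bonus gives those actions a large advantage. The error of the cutoff is therefore dominated by $\mathcal E$.

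## 4 Connection to log-linear policies

In finite dimension, realizability of the action values can replace the kernel structure.

**Assumption 3 (Realizable features).** The model is $f_\theta=\phi^\top\theta$ for a bounded measurable $\phi:\mathcal X\to\mathbb R^p$. For every $\theta$, the function $Q_{f_\theta}$ is a linear function of $\phi$ plus a function of the state. Moreover, $P(\cdot|x)\le W\rho$ for all $x$.

**Theorem 4.1.** Let Assumption 3 hold and fix any $\theta_0$. There are $c,C>0$ such that exact policy gradient with $\eta\le c$ has bounded iterates and satisfies $\mathcal C(f_{\theta_t})\le Ce^{-c\eta t}$ for all $t$. If $T\ge C$ and $(H+1)\gamma^H<T^{-1/2}$, then REINFORCE with $\eta=\log T/(cT)$ satisfies

$$
\mathbb E\min\{1,\mathcal C(f_{\theta_T})\}\le \frac{C\log T}{T}.
$$

Chen et al. (2026) prove linear convergence of the gradient flow under this type of realizability. They require, in every state, that the maximizers of each nontrivial linear function of the features form a $\mu$-null set. This excludes all finite action spaces. Theorem 4.1 needs no condition of this kind and covers discrete and sampled updates. It does need the bound $P\le W\rho$, which they do not assume.

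## 5 Examples

Both statements in this section are proved in Appendix F.

### 5.1 ReLU networks on smooth MDPs

**Corollary 5.1.** Let $\mathcal X$ lie in the unit ball of $\mathbb R^{n_0}$, and let $P(ds'|x)=\kappa(s'|x)\rho(ds')$. Suppose that $r$ and all $\kappa(s'|\cdot)$ extend to $\mathbb R^{n_0}$ with uniformly bounded $C^{n_0+3}$ norms. For every $\delta>0$ there are $c,C>0$ with the following property. Run REINFORCE on a centered shallow ReLU network with $n\ge CT^3$, $H\ge C\log(2T)$ and $\eta=c/\sqrt T$. Then, with probability at least $1-\delta$,

$$
\frac1T\sum_{t<T}\mathcal C(f_{\theta_t})\le \frac{C}{\sqrt T}.
$$

### 5.2 Small entropy weight

Mei et al. (2023) showed that realizability does not ensure convergence without regularization. The next example shows that a positive definite kernel does not ensure it either, and quantifies the effect of a small $\tau$.

Take states $\{1,2\}$, actions $\{+,-\}$, $\gamma=0$ and uniform $\rho,\mu$. The rewards are $r(1,+)=1$, $r(2,+)=-1/10$ and $r(s,-)=0$. Consider a linear model with zero initial logits and kernel

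$$
\Theta\big((s,a),(s',a')\big)=k_{ss'}\mathbf 1\{a=a'\},\qquad k=\begin{pmatrix}1&2\\2&5\end{pmatrix}.
$$

**Proposition 5.2.** For $0<\tau\le1/30$ and $\eta\le1$, exact policy gradient has $\mathcal C(f_{\theta_t})\ge1/80$ whenever $1+2\eta t\le e^{1/(20\tau)}$. For $\tau=0$, its suboptimality is at least $1/80$ for all $t$.

Thus the constant $C$ in Theorem 3.1 must be at least exponential in $1/\tau$.

## 6 Related Work

For tabular policies, Agarwal et al. (2021) prove asymptotic convergence, and Mei et al. (2020) prove a linear rate with entropy regularization. Ding et al. (2021) treat sampled gradients. These results assume an initial distribution of full support. Li et al. (2023) show that the unregularized method can take exponential time. Our Lemma B.3 is a version of the non-uniform Łojasiewicz inequality of Mei et al. (2020).

For log-linear policies, Mei et al. (2023) and Lin et al. (2025) give feature conditions in unregularized bandits. Ged and Veiga (2024) prove convergence, without a rate, for a finite-horizon method with separate parameters at each step. Their criterion for networks involves the kernel at the end of training. The fact that the gradient points toward the Boltzmann target, our Lemma B.2, appears in various forms in Mei et al. (2020), Ged and Veiga (2024) and Chen et al. (2026). Our contribution is to control the motion of that target. A separate line of work assumes a uniformly positive definite Fisher matrix (Yuan et al., 2022; Fatkhullin et al., 2023), which a saturating softmax violates.

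For networks in the NTK regime, Wang et al. (2020) and Cayci et al. (2024) give global rates for natural gradient methods with projection. Wang et al. also bound the suboptimality of stationary points of the projected vanilla method by a representation error. In the mean-field regime, Agazzi and Lu (2021) prove optimality provided the dynamics converge, and Leahy et al. (2022) prove convergence under sufficiently strong regularization of the parameters. The use of full-support targets to obtain lazy training of logits comes from Plenk et al. (2026), who consider supervised losses.

## 7 Conclusion

Entropy regularization keeps wide softmax policies in the lazy regime, and plain policy gradient then converges globally. The result covers all finite MDPs and, on general spaces, all kernel MDPs.

Two limitations remain. Under Assumption 2, our constants are doubly exponential in a polynomial of the problem parameters, whereas the lower bound is singly exponential. Outside finite MDPs, we also need the initial distribution to cover the transitions.

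## Appendix A. Wide networks near initialization

This appendix proves Lemma 2.2. The bound on $f_{\theta_0}$ is trivial for centered networks. For finite $\mathcal X$ it follows because the second moments of the initial outputs are bounded in $n$.

### A.1 Deep smooth networks

We use two known facts.

1. For every $\delta_0$ there are $K_1,K_2,c_0$ such that the following holds for every $R$ and all large $n$, with probability at least $1-\delta_0/2$. For all inputs $x$ in the unit ball and all $\theta\in B_R$,
$$
\|J_\theta(x)\|\le K_1,\qquad \|\nabla_\theta^2f_\theta(x)\|_{\rm op}\le K_2(\log n)^{c_0}/\sqrt n.
$$
This is due to Liu et al. (2020), in the form of Plenk et al. (2026, Lemma 2.1).
2. For all $x,x'$, we have $\hat\Theta(x,x')\to\Theta(x,x')$ in probability (Jacot et al., 2018; Yang, 2020).

On the event $E$ of the first fact, the change of the Jacobian on $B_R$ tends to zero and $\hat\Theta$ is bounded. The second fact and dominated convergence give $\mathbb E[\mathbf 1_E\|\hat\Theta-\Theta\|^2_{L^2(\nu\otimes\nu)}]\to0$. Markov's inequality finishes the proof.

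### A.2 Shallow ReLU networks

Along a segment in parameter space, each preactivation is affine. It vanishes either identically or at most once, so (1) holds.

We have $\|\phi(x)\|^2\le\frac2n\sum_j(\|u_j\|^2+1)$. Since $\hat\Theta$ is an average of independent terms, $\mathbb E\|\hat\Theta-\Theta\|^2_{L^2(\nu\otimes\nu)}=O(1/n)$. Markov's inequality controls both quantities.

For $\theta\in B_R$, let $F(x)$ count the neurons whose activation pattern at $x$ differs from that at $\theta_0$. Then

$$
\|J_\theta(x)-\phi(x)\|^2\le\frac{4R^2+4F(x)}{n}.
$$

Fix $t>0$. A neuron counted by $F(x)$ either has moved by more than $t/\sqrt2$, or has $|u_j^\top\tilde x|\le t$ at initialization. At most $2R^2/t^2$ neurons are of the first kind. The second event has probability at most $t$, and slabs form a VC class. With probability tending to one, the number of neurons of the second kind is therefore at most $nt+O(\sqrt{n\log n})$, uniformly in $x$. Taking $t=n^{-1/3}$ gives $\varepsilon=O(n^{-1/6})$. ∎

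## Appendix B. Properties of the policy loss

From here on, one of Assumptions 1–3 holds. Under Assumption 3 we count $\phi$ and $\theta_0$ among the data, set $\Theta=\hat\Theta$, and choose $K$ large enough. That model is then $(R,\varepsilon)$-linear for all $R$ and $\varepsilon$.

The symbol $\Lambda_Z$ denotes a constant that depends only on the data and on a bound $Z\ge\|z\|_\infty$. Its value may change between occurrences.

### B.1 Derivatives

**Lemma B.1.** The maps $z\mapsto V_z,\,Q_z,\,\mathcal C(z)$ are smooth on $\mathcal F$. They and their first two derivatives are bounded by $\Lambda_Z$. For $h\in\mathcal F$,

$$
DV_z[h]=(I-\gamma\Pi_zP)^{-1}\Pi_z(A_zh),\qquad D\mathcal C(z)[h]=-\mathbb E_{d_z}[A_zh], \tag{3}
$$

$$
\|V_z\|_{L^1(\rho)}\le\Gamma(1+\mathcal C(z)),\qquad \|DV_z[h]\|_{L^1(\rho)}\le\Gamma\,\mathcal E(z)\|h\|_\infty. \tag{4}
$$

*Proof.* These maps are compositions of bounded multilinear maps, the exponential, the logarithm of a function with values in $[e^{-Z},e^Z]$, and inversion of $I-\gamma\Pi_zP$. The inverse has norm at most $\Gamma$. This gives smoothness and the bounds.

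Differentiate $V_z=\Pi_z(Q_z-\tau\ell_z)$, using $D\ell_z[h]=h-\Pi_zh$. The result is

$$
DV_z[h]=\Pi_z(A_zh)+\gamma\Pi_zP\,DV_z[h],
$$

which gives (3). The first bound in (4) follows from $|V_z|\le\Gamma+(V^*-V_z)$. For the second, (3) gives $\mathbb E_\rho|DV_z[h]|\le\Gamma\,\mathbb E_{d_z}|A_zh|$. ∎

### B.2 Alignment with the Boltzmann target

**Lemma B.2.** For $z,u\in\mathcal F$ and any bounded function $v$ of the state,

$$
D\mathcal C(z)[z-u]\ge\frac1{2\tau}\Big(\mathcal E(z)^2-\|\tau u-Q_z-v\|^2_{L^2(d_z)}\Big).
$$

*Proof.* The advantage is orthogonal in $L^2(d_z)$ to functions of the state, and $Q_z-\tau z-A_z$ is such a function. Hence (3) gives

$$
\tau\,D\mathcal C(z)[z-u]=\mathcal E(z)^2+\mathbb E_{d_z}[A_z(\tau u-Q_z-v)].
$$

Apply Young's inequality to the last term. ∎

### B.3 Gradient domination for bounded logits

The state marginal of $d_z$ equals $(1-\gamma)\rho+\gamma\int P(\cdot|x)\,d_z(dx)$. Under Assumption 2 we have $\kappa\le KW$. Thus, under Assumption 2 or 3,

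$$
(1-\gamma)\rho\le d_z(\cdot\times\mathcal A)\le(1+KW)\rho\qquad\text{for all }z. \tag{5}
$$

**Lemma B.3.** We have $\mathcal C(z)\le\Lambda_Z\mathcal E(z)^2$. Under Assumption 1 we also have $\mathcal C(z)\le\Lambda_Z\|\nabla\mathcal C(z)\|^2$, where the gradient is taken in $\mathbb R^N$.

*Proof.* The Bellman equations give

$$
(I-\gamma\Pi_{z^*}P)(V^*-V_z)=\Pi_{z^*}(A_z+\tau\ell_z-\tau\ell_{z^*}).
$$

By Jensen's inequality, the right side is at most $\tau\log\Pi_ze^{A_z/\tau}$. Since $\Pi_zA_z=0$ and $e^t\le1+t+t^2e^{|t|}/2$, this is at most $\Lambda_Z\Pi_z(A_z^2)$. Therefore

$$
\mathcal C(z)\le\Lambda_Z\,\mathbb E_{d_{z^*}}\big[\Pi_z(A_z^2)\big].
$$

Under Assumption 2 or 3, (5) lets us replace $d_{z^*}$ by $d_z$ at the cost of a constant.

Under Assumption 1, the support of $d_z$ does not depend on $z$. By compactness, $d_z(x)\ge1/\Lambda_Z$ on this support, so the same replacement is valid. The second claim follows from this lower bound and $\nabla\mathcal C(z)_x=-d_z(x)A_z(x)$. ∎

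### B.4 The gradient estimator

**Lemma B.4.** Suppose $\|f_\theta\|_\infty\le Z$ and $\sup_x\|J_\theta(x)\|\le K+1$. Then $\|\hat G(\theta)\|\le\Lambda_Z$ and $\|\mathbb E\hat G(\theta)-G(\theta)\|\le\Lambda_Z(H+1)\gamma^H$.

*Proof.* The $k$-th summand in (2) has norm at most $2(K+1)(1+2\tau Z)(k+1)\gamma^k$. It therefore suffices to show that the estimator is unbiased for $H=\infty$. Exchanging the sums and conditioning on the trajectory up to time $j$ shows that its mean is

$$
-\mathbb E_{d_z}\big[(Q_z-\tau\ell_z)(J_\theta-\Pi_zJ_\theta)\big]=-\mathbb E_{d_z}[A_zJ_\theta].\qquad∎
$$

## Appendix C. Construction of the target

Under Assumption 1 we henceforth require $N(2K+2)\varepsilon\le\lambda_0/2$.

**Proposition C.1.** There is a constant $b$, depending only on the data, with the following property. Every $(R,\varepsilon)$-linear model admits a smooth map $w:\mathcal F\to\mathbb R^p$ such that, for all $\theta\in\mathbb R^p$, $z=f_\theta^{\rm lin}$ and $h\in\mathcal F$:

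- **(T1)** $\|w(z)\|\le b\,(1+\mathcal C(z))$.
- **(T2)** $\|Dw(z)[h]\|\le b\,\mathcal E(z)\|h\|_\infty$.
- **(T3)** $D\mathcal C(z)[z-f_{\theta_0}-\phi^\top w(z)]\ge\mathcal E(z)^2/(4\tau)-\Lambda_Z\varepsilon$.
- **(T4)** $\|D^2w(z)\|\le\Lambda_Z$.

The constant $b$ depends on neither $Z$ nor $R$. In each construction below, (T4) follows directly from smoothness, so we verify (T1)–(T3).

### C.1 Kernel MDPs

A function $u$ has $\|u\|_{\mathcal H}\le a$ if and only if $|\sum_ic_iu(x_i)|\le a\,(\sum_{i,j}c_ic_j\Theta(x_i,x_j))^{1/2}$ for all finite families $(c_i,x_i)$. Apply this to $\kappa(s'|\cdot)$ and integrate over $s'$. For bounded $v$, we obtain

$$
\|Pv\|_{\mathcal H}\le W\|v\|_{L^1(\rho)} .
$$

Thus $z\mapsto Q_z$ is smooth as a map into $\mathcal H$, with derivatives bounded as in Lemma B.1. By (4),

$$
\|Q_z\|_{\mathcal H}\le W\Gamma(1+\mathcal C(z)),\qquad\|DQ_z[h]\|_{\mathcal H}\le W\Gamma\,\mathcal E(z)\|h\|_\infty. \tag{6}
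$$

We pass from $\mathcal H$ to the parameters by a regularized inverse, as is usual for random features (Rudi and Rosasco, 2017). Let $S:\mathcal H\to L^2(\nu)$ be the canonical map, and define $\hat S:\mathbb R^p\to L^2(\nu)$ by $\hat Sv=\phi^\top v$. The operators $\Sigma=SS^*$ and $\hat\Sigma=\hat S\hat S^*$ have kernels $\Theta$ and $\hat\Theta$, so $\|\hat\Sigma-\Sigma\|\le\varepsilon$. Put

$$
\mathsf T=\hat S^*(\Sigma+\varepsilon)^{-1}S.
$$

Since $\hat\Sigma\preceq\Sigma+\varepsilon$, we have $\mathsf T^*\mathsf T\preceq S^*(\Sigma+\varepsilon)^{-1}S\preceq I$. Moreover,

$$
\|\hat S\mathsf T-S\|=\|(\hat\Sigma-\Sigma-\varepsilon)(\Sigma+\varepsilon)^{-1}S\|\le2\varepsilon\,\sup_{t\ge0}\frac{\sqrt t}{t+\varepsilon}=\sqrt\varepsilon .
$$

Set $w(z)=\mathsf TQ_z/\tau$. Then (6) gives (T1) and (T2) with $b=W\Gamma/\tau$.

By (5), $d_z\le(1+KW)e^{2Z}\nu$. Hence $\|\tau\phi^\top w(z)-Q_z\|^2_{L^2(d_z)}\le\Lambda_Z\varepsilon$. Since $f_{\theta_0}=0$, Lemma B.2 gives (T3).

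### C.2 Finite MDPs

Here $0\le\Pi_z\ell_z\le\log|\mathcal A|$. Consequently, for every $z$,

$$
|V_z|,\,|Q_z|\le M:=\Gamma(1+\tau\log|\mathcal A|).
$$

**Lemma C.2.** There is $\xi>0$, depending only on the data, such that for every $z$ the set $U_z=\{x:d_z(x)<\xi\}$ satisfies

$$
d_z(U_z)\le\frac{\mathcal E(z)^2}{2M^2}.
$$

*Proof.* Define $\Omega$ by $\tau\Omega=2M+M\sqrt{2\Gamma}$. Call $x$ *light* if $\ell_z(x)<-\Omega$, and *heavy* otherwise. At a light pair, $A_z\ge M\sqrt{2\Gamma}$. Therefore

$$
d_z(\text{light})\le\frac{\mathcal E(z)^2}{2\Gamma M^2}.
$$

At a heavy pair, $\pi_z(a|s)\ge\pi_{\min}:=e^{-\Omega}/|\mathcal A|$. Let $p_{\min}$ be the smallest positive entry of $\rho$ and $\gamma P$, and set

$$
\xi=(1-\gamma)(p_{\min}\pi_{\min})^N .
$$

Suppose that $x$ ends a path of positive discounted probability consisting only of heavy pairs. A shortest such path has at most $N$ pairs, so $d_z(x)\ge\xi$.

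Thus a visit to $U_z$ at time $k$, with $\gamma^k>0$, almost surely requires a light pair at some time $j\le k$. It follows that

$$
d_z(U_z)\le(1-\gamma)\sum_{k\ge0}\gamma^k\sum_{j\le k}\mathbb P(x_j\text{ is light})=\Gamma\,d_z(\text{light}).\qquad∎
$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Define the truncated action values

$$
q_z(x)=\chi\big(d_z(x)/\xi\big)\,Q_z(x).
$$

The map $z\mapsto q_z$ is smooth on $\mathbb R^N$ and does not depend on the model.

Let $\mathbf J_\theta$ be the $N\times p$ matrix with rows $J_\theta(x)^\top$. Since $\|\hat\Theta-\Theta\|_{\rm op}\le N\varepsilon$, we have $\hat\Theta\succeq(\lambda_0/2)I$. Set

$$
w(z)=\mathbf J_{\theta_0}^\top\hat\Theta^{-1}\big(q_z/\tau-f_{\theta_0}\big).
$$

The matrix $\mathbf J_{\theta_0}^\top\hat\Theta^{-1}$ has norm at most $\sqrt{2/\lambda_0}$, and $|q_z|\le M$. This gives (T1).

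Next, $f_{\theta_0}+\phi^\top w(z)=q_z/\tau$, and

$$
\|q_z-Q_z\|^2_{L^2(d_z)}\le M^2d_z(U_z)\le\mathcal E(z)^2/2.
$$

Lemma B.2 gives (T3).

For (T2), it suffices to bound the two terms of $Dq_z(x)[h]$ for $\|h\|_\infty\le1$.

*The derivative of the cutoff.* The score of the trajectory up to time $k$ is $\sum_{j\le k}(h-\Pi_zh)(x_j)$, which is bounded by $2(k+1)$. Hence $|Dd_z(x)[h]|\le2\Gamma$. The term vanishes unless $\xi/2<d_z(x)<\xi$, and in that case Lemma C.2 gives $\mathcal E(z)\ge M\sqrt\xi$. So the term is at most $2\Gamma\|\chi'\|_\infty\xi^{-3/2}\mathcal E(z)$.

*The derivative of $Q_z$.* This term vanishes unless $d_z(x)>\xi/2$. By (3),

$$
|DQ_z[h](x)|\le m(x):=\mathbb E\Big[\sum_{k\ge1}\gamma^k|A_z(x_k)|\;\Big|\;x_0=x\Big].
$$

The Markov property and Cauchy–Schwarz give

$$
\mathbb E_{d_z}m=(1-\gamma)\sum_{i\ge1}i\gamma^i\,\mathbb E|A_z(x_i)|\le\Big((1-\gamma)\sum_{i\ge1}i^2\gamma^i\Big)^{1/2}\mathcal E(z)\le\sqrt2\,\Gamma\,\mathcal E(z).
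$$

Since $d_z(x)m(x)\le\mathbb E_{d_z}m$, the term is at most $2\sqrt2\,\Gamma\,\mathcal E(z)/\xi$. This proves (T2).

### C.3 Realizable features

Write $\bar u=u-\int u(\cdot,a)\mu(da)$. On the finite-dimensional space $\{\bar\phi^\top v:v\in\mathbb R^p\}$, choose a linear map $\mathsf T$ into $\mathbb R^p$ with $\bar\phi^\top\mathsf Tu=u$. Extend it to a bounded linear map on $\mathcal F$ by Hahn–Banach, and set

$$
w(z)=\mathsf T\bar Q_z/\tau-\theta_0.
$$

Since $\|Pv\|_\infty\le W\|v\|_{L^1(\rho)}$, the bounds (4) give (T1) and (T2). For $z=f_\theta$, realizability shows that $\tau(f_{\theta_0}+\phi^\top w(z))-Q_z$ is a function of the state. Lemma B.2 gives (T3). This completes the proof of Proposition C.1. ∎

## Appendix D. Proof of lazy training and global convergence

We first construct a Lyapunov function for the linearized model. We then treat the updates of the network as perturbed gradient steps.

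### D.1 A coercive Lyapunov function

Define $L(\theta)=\mathcal C(f^{\rm lin}_\theta)$, $y(\theta)=\theta-\theta_0-w(f_\theta^{\rm lin})$, and

$$
\Psi=\log(1+\|y\|^2)+\lambda L,\qquad\lambda=1+4\tau b^2K^2 .
$$

We have $L(\theta_0)\le\bar L:=2+2\tau K$. By (T1),

$$
\Psi(\theta_0)\le\bar\Psi:=\log\big(1+b^2(1+\bar L)^2\big)+\lambda\bar L.
$$

We now fix

$$
R=e^{(\bar\Psi+1)/2}+b(\bar\Psi+2)+2,\qquad Z=K+(K+1)R .
$$

No constant $\Lambda_Z$ enters this choice, so it is not circular. Since $\|y\|\le e^{\Psi/2}$ and $L\le\Psi$, property (T1) gives

$$
\Psi(\theta)\le\bar\Psi+1\quad\Longrightarrow\quad\theta\in B_{R-2}. \tag{7}
$$

**Lemma D.1.** There is $\Lambda\ge1$, depending only on the data, such that on $B_R$

$$
\langle\nabla\Psi,\nabla L\rangle\ge L/\Lambda+\|\nabla L\|^2-\Lambda\varepsilon. \tag{8}
$$

On the same ball, $\nabla\Psi$, $\nabla^2\Psi$, $\nabla^2L$, $G$ and $\hat G$ have norm at most $\Lambda$, and

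$$
|\mathcal C(f_\theta)-L|\le\Lambda\varepsilon,\qquad\|G-\nabla L\|\le\Lambda\varepsilon,\qquad\|\mathbb E\hat G-\nabla L\|\le\Lambda\bar\varepsilon. \tag{9}
$$

*Proof.* Write $z=f^{\rm lin}_\theta$, $g=\nabla L(\theta)$ and $\mathcal E=\mathcal E(z)$. By (T3),

$$
\langle y,g\rangle=D\mathcal C(z)[\phi^\top y]\ge\frac{\mathcal E^2}{4\tau}-\Lambda_Z\varepsilon.
$$

By (T2), $\|Dw(z)[\phi^\top g]\|\le bK\mathcal E\|g\|$. Therefore

$$
\begin{aligned}
\langle\nabla\Psi,g\rangle
&=\frac{2\langle y,\,g-Dw(z)[\phi^\top g]\rangle}{1+\|y\|^2}+\lambda\|g\|^2\\
&\ge\frac{\mathcal E^2/(2\tau)-2bK\|y\|\,\mathcal E\|g\|}{1+\|y\|^2}+\lambda\|g\|^2-2\Lambda_Z\varepsilon\\
&\ge\frac{\mathcal E^2}{4\tau(1+\|y\|^2)}+\|g\|^2-2\Lambda_Z\varepsilon .
\end{aligned}
$$

The last step uses $2bK\|y\|\mathcal E\|g\|\le\mathcal E^2/(4\tau)+4\tau b^2K^2\|y\|^2\|g\|^2$. On $B_R$ we have $\|y\|\le\Lambda_Z$, and $L\le\Lambda_Z\mathcal E^2$ by Lemma B.3. This proves (8).

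By (1), $\|f_\theta-z\|_\infty\le R\varepsilon$, so both functions are bounded by $Z$. The norm bounds follow from the chain rule, Proposition C.1 and Lemmas B.1 and B.4.

For a unit vector $v$,

$$
\langle G-g,v\rangle=D\mathcal C(f_\theta)[J_\theta^\top v]-D\mathcal C(z)[\phi^\top v].
$$

This is at most $\Lambda_Z\varepsilon$ in absolute value by Lemma B.1, and so is $\mathcal C(f_\theta)-\mathcal C(z)$. Lemma B.4 gives the last bound in (9). ∎

Fix $c\le1/(6\Lambda^2)$, small enough that $\varepsilon\le c$ implies the requirement at the start of Appendix C. For $\eta\le c$, every step from $B_{R-1}$ has length at most $1$, so Taylor expansions along it stay in $B_R$. A subscript $t$ denotes evaluation at $\theta_t$, and $g_t=\nabla L(\theta_t)$.

### D.2 Exact gradients

*Proof of Theorem 3.1(i).* If $\theta_t\in B_{R-2}$, Lemma D.1 gives

$$
\begin{aligned}
\Psi_{t+1}&\le\Psi_t-\eta\big(L_t/\Lambda+\|g_t\|^2-2\Lambda^2\varepsilon\big)+\Lambda\eta^2\big(\|g_t\|^2+\Lambda^2\varepsilon^2\big)\\
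&\le\Psi_t-\eta L_t/\Lambda+3\Lambda^2\eta\varepsilon .
\end{aligned}
$$

By induction and (7), as long as $\eta t\varepsilon\le c$,

$$
\Psi_t+\frac\eta\Lambda\sum_{k<t}L_k\le\bar\Psi+1\qquad\text{and}\qquad\theta_t\in B_{R-2}. \tag{10}
$$

In the same range, $\eta\le1/\Lambda$ gives

$$
L_{k+1}\le L_k-\eta\langle g_k,G_k\rangle+\frac\eta2\|G_k\|^2\le L_k-\frac\eta2\|g_k\|^2+\frac\eta2\Lambda^2\varepsilon^2. \tag{11}
$$

Hence $L_t\le L_k+\eta t\Lambda^2\varepsilon^2$ for every $k<t$. Average over $k$, and use (9), (10) and $\varepsilon\le c/(\eta t)$:

$$
\mathcal C(f_{\theta_t})\le\frac{\Lambda(\bar\Psi+1)+\Lambda^2c^2+\Lambda c}{\eta t}.\qquad∎
$$

### D.3 Sampled gradients

Let $t_*$ be the first time at which $\Psi_t>\bar\Psi+1$. Let $\mathbb E_t$ denote expectation given the first $t$ trajectories.

**Lemma D.2.** Suppose that $\eta T\bar\varepsilon\le c$ and $\eta\sqrt{T\log(3/\delta)}\le c$. With probability at least $1-\delta$, REINFORCE satisfies

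$$
t_*>T\qquad\text{and}\qquad\eta\sum_{t<T}L_t\le\Lambda(\bar\Psi+1).
$$

*Proof.* For $t<t_*$, set $m_t=-\langle\nabla\Psi_t,\hat G_t-\mathbb E_t\hat G_t\rangle$. Set $m_t=0$ otherwise. These are martingale differences bounded by $2\Lambda^2$. For $t<t_*$, (7) and Lemma D.1 give

$$
\Psi_{t+1}\le\Psi_t-\eta L_t/\Lambda+2\Lambda^2\eta\bar\varepsilon+\Lambda^3\eta^2/2+\eta m_t .
$$

By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$ all partial sums of the $m_t$ up to time $T$ are at most $3\Lambda^2\sqrt{T\log(3/\delta)}$. On this event, for $k=\min(t_*,T)$,

$$
\Psi_k+\frac\eta\Lambda\sum_{t<k}L_t\le\bar\Psi+5\Lambda^2c+\Lambda^3c^2/2\le\bar\Psi+1.
$$

This rules out $t_*\le T$ and proves the claim. ∎

Theorem 3.1(ii) follows from Lemma D.2, (7) and (9).

## Appendix E. Proofs of the faster rates

### E.1 Exponential decay in finite MDPs

*Proof of Theorem 3.2(i).* Let $\theta\in B_{R-1}$ and $v=\nabla\mathcal C(f_\theta)\in\mathbb R^N$. The next iterate is $\theta'=\theta-\eta\mathbf J_\theta^\top v$. By (1),

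$$
f_{\theta'}-f_\theta=-\eta\,\bar{\mathbf J}\mathbf J_\theta^\top v,
$$

where $\bar{\mathbf J}$ is the average Jacobian on the segment from $\theta$ to $\theta'$. Definition 2.1 gives

$$
\|\bar{\mathbf J}\mathbf J_\theta^\top-\Theta\|_{\rm op}\le N(2K+2)\varepsilon\le\lambda_0/2.
$$

Expand $\mathcal C$ in function-space. For $\eta$ below a constant depending only on the data,

$$
\mathcal C(f_{\theta'})\le\mathcal C(f_\theta)-\frac{\eta\lambda_0}2\|v\|^2+\Lambda_Z\eta^2\|v\|^2\le\mathcal C(f_\theta)-\frac{\eta\lambda_0}4\|v\|^2 .
$$

Combine this with $\|v\|^2\ge\mathcal C(f_\theta)/\Lambda_Z$ from Lemma B.3, and with $\|\theta'-\theta\|\le\eta(K+1)\sqrt N\|v\|$. We obtain

$$
\mathcal C(f_{\theta'})\le(1-\eta/\Lambda_Z)\,\mathcal C(f_\theta),\qquad\|\theta'-\theta\|\le\Lambda_Z\Big(\sqrt{\mathcal C(f_\theta)}-\sqrt{\mathcal C(f_{\theta'})}\Big). \tag{12}
$$

For the second bound we used $\sqrt a-\sqrt{a'}\ge(a-a')/(2\sqrt a)$. If the loss is zero, then $v=0$ and both bounds are trivial.

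Let $c_1,C_1$ be the constants of Theorem 3.1, and put $t_1=\lfloor c_1/(\eta\varepsilon)\rfloor\ge1$. By (10), the iterates lie in $B_{R-2}$ up to time $t_1$. By Theorem 3.1(i), $\mathcal C(f_{\theta_{t_1}})\le2C_1\varepsilon/c_1$.

After time $t_1$, the second bound in (12) telescopes. Up to and including a first exit from $B_{R-1}$, the remaining path has length at most $\Lambda_Z\sqrt{2C_1\varepsilon/c_1}$. This is less than $1$ when $\varepsilon$ is below a constant, so no exit occurs. The first bound in (12) then holds at every step. ∎

### E.2 A Polyak–Łojasiewicz inequality in parameter-space

**Lemma E.1.** Under Assumption 1 or 3, there is $c_2>0$, depending only on the data, such that $\|\nabla L\|^2\ge2c_2L$ on $B_R$.

*Proof.* Under Assumption 1, use $\hat\Theta\succeq(\lambda_0/2)I$ and Lemma B.3.

Under Assumption 3, let $z=f_\theta$ and $F_\theta=\mathbb E_{d_z}[(\phi-\Pi_z\phi)(\phi-\Pi_z\phi)^\top]$. By Appendix C.3, $A_z=-\tau(\phi-\Pi_z\phi)^\top y$. Therefore

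$$
\nabla L=\tau F_\theta y,\qquad\mathcal E(z)^2=\tau^2y^\top F_\theta y .
$$

Put $\bar F=\mathbb E_{\rho\otimes\mu}[\bar\phi\bar\phi^\top]$. A variance is the least mean squared distance to a constant. Thus (5) and $|\ell_z|\le2Z$ give $\bar F/\Lambda_Z\preceq F_\theta\preceq\Lambda_Z\bar F$.

The two matrices consequently have the same null space, and the positive eigenvalues of $F_\theta$ are at least $1/\Lambda_Z$. Hence $\|\nabla L\|^2\ge\mathcal E(z)^2/\Lambda_Z$, and Lemma B.3 applies. ∎

Under Assumption 3 we may let $\varepsilon\to0$. Then (10) holds for all $t$, and (11) becomes $L_{t+1}\le(1-c_2\eta)L_t$. This proves the first claim of Theorem 4.1.

### E.3 The last iterate of REINFORCE

Let Assumption 1 or 3 hold, and decrease $c$ so that $c\le c_2$. Take $\eta=\log T/(cT)$ and $\bar\varepsilon\le T^{-1/2}$. For $T$ above a constant, Lemma D.2 applies with $\delta=1/T$. Hence $\mathbb P(t_*\le T)\le1/T$.

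For $t<t_*$, Lemmas D.1 and E.1 give

$$
\mathbb E_tL_{t+1}\le L_t-\frac\eta2\|g_t\|^2+\frac\eta2\Lambda^2\bar\varepsilon^2+\frac{\Lambda^3\eta^2}{2}\le(1-c\eta)L_t+\Lambda^3\eta(\bar\varepsilon^2+\eta).
$$

Since $L\ge0$, the sequence $\mathbb E[L_t\mathbf 1\{t<t_*\}]$ satisfies the same recursion. Therefore

$$
\mathbb E\big[L_T\mathbf 1\{T<t_*\}\big]\le\frac{\bar L}T+\frac{\Lambda^3(\bar\varepsilon^2+\eta)}c=O\Big(\frac{\log T}T\Big).
$$

To return to the network, let $\theta\in B_R$, $z=f_\theta^{\rm lin}$ and $h=f_\theta-z$. Lemma B.1 gives

$$
\mathcal C(z+h)+\mathcal C(z-h)\le2\mathcal C(z)+\Lambda_Z\|h\|_\infty^2.
$$

Since $\mathcal C\ge0$, it follows that $\mathcal C(f_\theta)\le2L(\theta)+\Lambda_Z\varepsilon^2$.

Together these bounds give $\mathbb E\min\{1,\mathcal C(f_{\theta_T})\}=O(\log T/T)$, which completes the proof of Theorem 4.1. Under Assumption 1, $\mathcal C\le2+\tau\log|\mathcal A|$ everywhere, so Theorem 3.2(ii) follows as well. ∎

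## Appendix F. Proofs for the examples

*Proof of Corollary 5.1.* We verify Assumption 2. It is known that smooth functions belong to the ReLU kernel space (Bach, 2017), and we include the argument for our initialization.

Let $h\in C^{n_0+3}$. After a smooth cutoff, we may assume that $h$ is supported in the ball of radius $2$. Its Fourier transform then satisfies $|\hat h(\omega)|\lesssim\|h\|_{C^{n_0+3}}(1+\|\omega\|)^{-n_0-3}$. Fourier inversion in polar coordinates gives

$$
h(x)=\int_{\mathbb S^{n_0-1}}h_v(v^\top x)\,dv,\qquad\|h_v\|_{C^2}\lesssim\|h\|_{C^{n_0+3}}.
$$

Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For $|t|\le1$,

$$
h_v(t)=\int_{-2}^2(\zeta h_v)''(\beta)\,\sigma(t-\beta)\,d\beta.
$$

Substitute $u=l\,(v,-\beta)$, use the homogeneity of $\sigma$, and average over $l\in[1,2]$. The Gaussian density is bounded below on the resulting compact set. We obtain

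$$
h(x)=\mathbb E_u[\alpha(u)\sigma(u^\top\tilde x)],\qquad\|\alpha\|_\infty\lesssim\|h\|_{C^{n_0+3}}.
$$

The NTK dominates the kernel $\mathbb E_u[\sigma(u^\top\tilde x)\sigma(u^\top\tilde x')]$, so $\|h\|_{\mathcal H}\le\|\alpha\|_\infty$.

Thus Assumption 2 holds. The stated choices of $n$ and $H$ give $\bar\varepsilon\le\min\{c,T^{-1/2}\}$ by Lemma 2.2, and Theorem 3.1(ii) applies. ∎

*Proof of Proposition 5.2.* Let $u_s=z(s,+)-z(s,-)$, and let $\varsigma$ be the logistic function. By (3), one step is $u\leftarrow u+\eta kF$, where

$$
F_1=\varsigma'(u_1)(1-\tau u_1),\qquad F_2=-\varsigma'(u_2)\big(\tfrac1{10}+\tau u_2\big).
$$

We claim that, throughout the stated range of $t$,

$$
0\le u_1\le u_2\le2u_1\qquad\text{and}\qquad e^{u_1}\le1+2\eta t.
$$

This holds at $t=0$. If it holds at time $t$, then $\tau u_2\le1/10$. Hence

$$
0.9\,\varsigma'(u_1)\le F_1\le e^{-u_1},\qquad-0.2\,\varsigma'(u_1)\le F_2\le0.
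$$

The increments of $u_1$, $u_2-u_1$ and $2u_1-u_2$ are $\eta(F_1+2F_2)$, $\eta(F_1+3F_2)$ and $-\eta F_2$. All three are nonnegative. The first is at most $\eta e^{-u_1}\le1$, so $e^{u_1}$ grows by at most $2\eta$. This proves the claim.

Since $u_2\ge0$, the value at state $2$ is at most $-1/20$. The optimal value there is at least $-\tau\log2$. The suboptimality is therefore at least $\frac12\big(\frac1{20}-\tau\log2\big)\ge\frac1{80}$. ∎
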